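# Quadratic Lower Bounds for Exact American Option Pricing with General Payoffs and Time-Dependent Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

Vanilla American options with constant parameters can be priced on a $T$-step lattice in $O(T\log^2T)$ work. We show that for general payoffs and time-dependent parameters the standard nested loop can be optimal. Our bounds are for algorithms that use $+,-,\times,\div$ and comparisons on real numbers.

Consider the explicit Black-Scholes-Merton scheme with time-dependent volatility, at mesh ratios above $1/2$. Pricing a given convex payoff exactly requires $\Omega(T^2)$ comparisons, although the input has only $O(T)$ numbers. The bound is unconditional and holds for randomized algorithms. On the binomial lattice for $d\ge2$ assets, with a time-dependent interest rate and rational correlations that are not all zero, the bound is $\Omega(T^{d+1})$. Both bounds are tight. For the one-asset binomial model and for the remaining mesh ratios, we prove a conditional $T^{2-o(1)}$ bound by a reduction from Orthogonal Vectors.

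In contrast, every payoff can be priced exactly in $O(T^{3/2}\log^2T)$ work on a one-asset three-point lattice whose weights do not depend on time. We also give one fixed obstacle stencil for which evolving $N$ arbitrary initial values exactly for $T$ steps requires $\Omega(NT)$ comparisons.

## 1 Introduction

An ***American option*** lets its holder collect a ***payoff***, determined by current asset prices, at any time up to expiry. Puts and calls are called ***vanilla*** options. A lattice method divides the option's life, which we scale to 1, into $T$ steps of length $\Delta t=1/T$. It represents the logarithms of $d$ asset prices by a ***site*** $x\in\mathbb Z^d$. If $g$ is the payoff, the value with $t$ steps left is

$$v_0=g,\qquad v_t=\max(g,\;P_tv_{t-1}),\qquad (P_tv)(x)=\sum_{e\in\mathcal E}p_t(e)\,v(x+e).\tag{1}$$

Here $\mathcal E$ is a fixed set of ***moves***. The weights $p_t(e)$ are determined by the ***term structure***, which lists the volatility or interest rate of each step. The ***price*** is $v_T(0)$.

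A pair $(t,x)$ is a ***cell*** if $x$ is a sum of $T-t$ moves. Only cells affect the price. For $t\ge1$, the ***margin*** of $(t,x)$ is $(P_tv_{t-1})(x)-g(x)$. Adapting the terms of [1], we call $(t,x)$ ***red*** if its margin is positive, ***green*** if it is negative, and ***tied*** otherwise.

A nested loop evaluates (1) in $\Theta(T^{d+1})$ work. Ahmad et al. [1] reduced this to $O(T\log^2T)$ for one-asset vanilla options with constant parameters. They showed that a single slowly moving divider separates red from green, and crossed the red region with the FFT-based algorithm of [2]. They named time-dependent volatility first among the directions for future work, and they presented their method as a way of evaluating nonlinear stencils. This raises the question of whether (1) can always be evaluated faster than by visiting every cell.

**Cost Model.** An algorithm applies $+,-,\times,\div$ to real numbers and branches on three-way comparisons. A maximum counts as a comparison, and there is no floor function. ***Work*** is the number of operations. In our unconditional bounds the algorithm may use any real constants that depend on $T$ and on the term structure, such as roots of unity. A parallel algorithm on $p$ processors performs up to $p$ operations per ***round***, chosen according to the outcomes of earlier comparisons.

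**Our Contributions.** The answer to the question is no. Table 1 lists the results. The ***mesh ratio*** of the explicit Black-Scholes-Merton (BSM) scheme is $V^2\Delta t/\Delta s^2$, where $V$ is the volatility and $\Delta s$ is the grid spacing. We always take it in the stable range $(0,1)$.

*Table 1. Work for exact evaluation. In rows 2–5 the payoff values are part of the input.*

| Problem | Work | Source |
|---|---|---|
| One asset, vanilla payoff, constant parameters | $O(T\log^2T)$ | [1] |
| One asset, three-point weights depending on price but not time | $O(T^{3/2}\log^2T)$ | Theorem 5.2 |
| BSM scheme, time-dependent volatility, mesh ratios above $1/2$ | $\Theta(T^2)$ | Theorem 2.8 |
| Binomial, $d\ge2$ assets, rational correlations not all zero, time-dependent rate | $\Theta(T^{d+1})$ | Theorem 3.1 |
| One-asset binomial with time-dependent rate, or BSM scheme with time-dependent volatility at any mesh ratio | $T^{2-o(1)}$, conditionally | Theorem 4.2 |
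| One fixed obstacle stencil, arbitrary initial grid of size $N$ | $\Theta(NT)$ | Theorem 6.1 |

The lower bounds in rows 3 and 4 hold even if arithmetic is free and the term structure is known in advance. For these two problems, deterministic approximation within $2^{-CT}$ needs the same order of work, for a suitable constant $C$. Deterministic exact pricing also needs $\Omega(\sqrt T)$ rounds, even on $2^{\sqrt T}$ processors. Rows 2 and 3 together show that time-dependent volatility is polynomially harder than constant volatility.

These results concern the exact lattice value, which is the quantity computed in [1]. The hard payoffs in rows 3 and 4 are exponentially close to one another. We prove no lower bound for vanilla payoffs or for accuracy $1/\mathrm{poly}(T)$.

**How These Bounds Differ from Existing Results.** Bentley et al. [3] extended FFT-based algorithms to time-varying linear stencils. Gregory [4] handles one moving interval in work nearly linear in its initial width, the horizon and the distance traveled by its endpoints. He also shows that his schedule can take $\Theta(T^{3/2})$ work on $\sqrt T$ intervals. To our knowledge, no superlinear lower bound for all algorithms was known for (1).

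Counting regions is a classical route to lower bounds [5, 6], and our bound on rounds follows Mulmuley's parametric method [7]. Repeated folding is the standard source of exponentially many linear regions in neural networks [8]. The difficulty is to find folds in (1), whose update is monotone, convex and nonexpansive. Along any line of payoffs, each cell changes color at most twice, so a one-dimensional tent map cannot be iterated. We find folds in higher dimension, in the spirit of Smale's observation that monotone systems can contain complicated dynamics [9]. We then drive $\Theta(T^d)$ independent copies of them with a single term structure.

**Implications for Nonlinear Stencil Computations.** The stencils of [1] take the larger of a fixed linear combination and a function of position, called the ***obstacle***. Theorem 6.1 shows that this form alone does not permit any asymptotic speedup of exact evaluation. Further structure, such as the single divider of [1] or the monotonicity in time used in Section 5, is necessary.

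Throughout, $T$ is sufficiently large and $\|\cdot\|$ is the maximum norm or its operator norm. The constants $c,C>0$, and those in asymptotic notation, may depend on the model but not on $T$.

## 2 American Options under the Black-Scholes-Merton Model with Time-Dependent Volatility

### 2.1 The Model

Fix an interest rate $R>0$ and numbers $0<V_-<V_+<\bar V$, and let $\Delta s=\bar V\sqrt{\Delta t}$. A step with variance $\eta=V^2$ in the ***band*** $[V_-^2,V_+^2]$ has weights

$$p_\eta(\pm1)=\frac{\eta}{2\bar V^2}\pm\frac{(R-\eta/2)\sqrt{\Delta t}}{2\bar V},\qquad p_\eta(0)=1-R\Delta t-\frac{\eta}{\bar V^2}.$$

This is the explicit scheme of [1, Section 4]. Its mesh ratio is $\eta/\bar V^2$.

We isolate the properties we need, so that later sections can reuse the argument. Consider any family of weights $p_\eta$ on moves $\mathcal E\subseteq\{-1,0,1\}^d$, where some move has $e_1=-1$. Fix $\eta_0$ in the interior of the band.

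**(M1)** On the band, $p_\eta(e)\ge c$, $|\partial_\eta p_\eta(e)|\le C$ and $\sum_ep_\eta(e)\le1-c/T$. As $T\to\infty$, $p_{\eta_0}$ tends to a probability distribution invariant under $e\mapsto-e$.

By continuity, some $h\in(0,1)$ satisfies $\sum_ep_{\eta_0}(e)h^{e_1}=1$. This equation gives $h\ge c$ and $1/h-1\ge c/T$. In the limit it forces $h+1/h=2$, so $h\to1$. Define

$$Q(e)=p_{\eta_0}(e)h^{e_1},\qquad \Lambda(\eta)=\sum_ep_\eta(e)h^{e_1}.$$

Then $Q$ is a probability distribution and $\Lambda(\eta_0)=1$. We also write $Q$ for the stencil with these weights.

**(M2)** On the band, $|\Lambda'(\eta)|\ge c/T$.

The BSM scheme clearly satisfies (M1). Its function $\Lambda$ is affine, and substituting $\eta=0$ gives $\Lambda(0)\le1-R/T$. Hence $\Lambda'\ge R/(\eta_0T)$, which is (M2).

Lemma 2.1 shows that small changes in the term structure simulate the ***forced recurrence***

$$u_0=\gamma,\qquad u_t=\max(\gamma,\;Qu_{t-1}+\varphi_t),\tag{2}$$

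in which one number $\varphi_t$ is added at every site. The margins of (2) are $Qu_{t-1}+\varphi_t-\gamma$.

**Lemma 2.1.** *Assume (M1) and (M2). Let $0<\tau\le1\le K$, let $\|\gamma\|,|\varphi_t|\le K$, and put $\varepsilon=\tau/(K^2T^4)$. There are $\eta_t$ in the band with $\Lambda(\eta_t)=1+\varepsilon\varphi_t$. For this term structure and the payoff $g(x)=h^{x_1}(1+\varepsilon\gamma(x))$, each margin of (1), divided by $\varepsilon h^{x_1}$, is within $\tau/2$ of the corresponding margin of (2). If $d=1$, then $g$ is positive, decreasing and convex in the asset price.*

*Proof.* By (M2), $\eta_t$ exists and $|\eta_t-\eta_0|=O(\varepsilon KT)$. The stencil $Q_t(e)=p_{\eta_t}(e)h^{e_1}$ has total weight $1+\varepsilon\varphi_t$, and $\|Q_t-Q\|=O(\varepsilon KT)$. Substituting $v_t=h^{x_1}(1+\varepsilon\tilde u_t)$ in (1) gives

$$\tilde u_0=\gamma,\qquad\tilde u_t=\max(\gamma,\;Q_t\tilde u_{t-1}+\varphi_t).$$

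Thus $\|\tilde u_t\|\le(1+\varepsilon K)^t(t+1)K=O(KT)$. Each step therefore adds $O(\varepsilon K^2T^2)$ to $\|\tilde u_t-u_t\|$. The margins differ by $O(\varepsilon K^2T^3)\le\tau/2$.

For $d=1$ we have $\varepsilon\|\gamma\|\le T^{-4}$ and $(1-h)^2=\Omega(T^{-2})$. So $g$ is positive, decreasing and convex in $x$. Since $x$ is an increasing concave function of the asset price, the last claim follows. ∎

### 2.2 Properties of the Red-Green Colorings

For a square matrix $X$, let $X'$ be $X$ without its first row and column.

**Definition 2.2.** A matrix $A$ ***folds*** with period $m\ge2$ if $\det\big((A^m)'\big)$ and $\det\big((A^{m-1})'A'\big)$ are nonzero and have opposite signs.

Folding is preserved by positive scaling and by small perturbations. Let $J_{k,\beta}$ be the $k\times k$ tridiagonal matrix with $\beta$ on the diagonal and $1$ beside it.

**Lemma 2.3.** *If $\beta\in(0,2)$ is rational and $\beta\ne1$, then $J_{k,\beta}$ folds for some $k\ge2$ and some period $m$.*

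*Proof.* Write $\beta=2\cos\pi\alpha$ with $0<\alpha<1/2$. The only rational cosines of rational multiples of $\pi$ are $0,\pm\frac12,\pm1$ [10], so $\alpha$ is irrational. We can therefore choose a large $k$ with $(k+1)\alpha=i_0+f$, where $i_0$ is a positive integer, $\alpha<f<1/2$, and $(i_0+1)/(k+1)\le1/2$.

The eigenvalues of $J=J_{k,\beta}$ are $\lambda_i=2\cos\pi\alpha-2\cos\frac{\pi i}{k+1}$ for $1\le i\le k$. They increase with $i$, and $\lambda_{i_0}<0<\lambda_{i_0+1}$. Since $f<1-f$ and sine increases on $[0,\pi/2]$, the eigenvalue $\lambda_{i_0}$ is strictly the smallest in absolute value.

By Cramer's rule and the spectral theorem,

$$G_j:=\frac{\det\big((J^j)'\big)}{\det(J^j)}=(J^{-j})_{11}=\sum_ic_i\lambda_i^{-j}.$$

Every $c_i$ is positive, because no eigenvector of $J$ has first entry zero. Hence $G_m<0<G_{m-1}$ for a large odd $m$. Also, $\det J_{j,\beta}=\sin((j+1)\pi\alpha)/\sin\pi\alpha$, so

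$$G_1=\frac{\sin\pi(f-\alpha)}{\sin\pi f}>0.$$

The two determinants in Definition 2.2 are $G_m\det(J^m)$ and $G_{m-1}G_1\det(J^m)$. ∎

For example, $J_{3,4/5}$ folds with period 3. The two determinants are about $0.10$ and $-0.64$.

Our last property says that the lattice contains a folding matrix.

**(M3)** There is a fixed finite set of sites, called a ***block***, in which each site has a ***position*** in $\{1,\dots,k\}$ and a scale $\omega\in[c,C]$. For each $t\le T/2$, exactly one site $x_t(i)$ of position $i$ forms a cell with $t$. The matrix

$$A_{ij}=Q\big(x_{t-1}(j)-x_t(i)\big)\,\frac{\omega(x_{t-1}(j))}{\omega(x_t(i))}$$

is independent of $t$, is tridiagonal, and has row sums at most 1. As $T\to\infty$, it tends to a positive multiple of a folding matrix $J_{k,\beta}$ with $\beta>0$.

The BSM scheme satisfies (M3) when $V_+^2/\bar V^2>1/2$. Choose $\eta_0>\bar V^2/2$ so that $\beta=2\bar V^2/\eta_0-2$ is rational and different from 1. Take $k$ from Lemma 2.3, the block $\{1,\dots,k\}$, and $\omega(i)=(Q(-1)/Q(1))^{i/2}$. Then $A$ has $Q(0)$ on its diagonal and $\sqrt{Q(1)Q(-1)}$ beside it, and it tends to $\frac{\eta_0}{2\bar V^2}J_{k,\beta}$.

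We first study a block in isolation. Let $\lambda$ be the Perron eigenvalue of $A'$, and let $\psi$ be its positive eigenvector with smallest entry 1. The limit of $A$ is irreducible with row sums at most 1, so $c\le\lambda\le1-c$. For $\delta\in\mathbb R^{k-1}$, consider

$$y_0=(0,-\psi+\delta),\qquad y_t=\max(y_0,\;Ay_{t-1}+\varphi_tf_t),\qquad f_t(i)=1/\omega(x_t(i)).\tag{3}$$

Lemma 2.4 shows that the $k-1$ numbers in $\delta$ can prescribe any number of independent color choices.

**Lemma 2.4.** *Assume (M3). There is a constant $C$ with the following property. For $1\le n\le T/(2C)$ there are $T_0\le Cn$, numbers $\varphi_1,\dots,\varphi_{T_0}\in[-1,1]$, a radius $\delta_0\ge2^{-Cn}$, and $n$ distinguished times, such that up to time $T_0$:*

1. *If $\|\delta\|\le\delta_0$, then $\|y_t\|\le C$ and positions $2,\dots,k$ have margin at least $1/C$.*
2. *For every sequence of $n$ colors, some $\delta$ with $\|\delta\|\le\delta_0/2$ gives position 1 these colors at the distinguished times. For this $\delta$, all margins have absolute value at least $2^{-Cn}$.*

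*Proof.* Let $a^{\top}$ be the first row of $A$ and $b$ the first column of $A^{m-1}$, each without its first entry. Put $M=(A^{m-1})'A'$ and $\kappa=a^{\top}M^{-1}b$. Since $M+ba^{\top}=(A^m)'$, folding gives

$$1+\kappa=\det\big((A^m)'\big)/\det M<0.$$

Let $Z=1+\|a^{\top}M^{-1}\|_1$. The quantities $\kappa$, $1/(1+\kappa)$, $Z$, $\|M^{-1}\|$ and $\|A'^{-1}\|$ converge as $T\to\infty$, so they are bounded. For a large constant $\Gamma$ and an integer $L$ chosen below, set

$$\delta_0=\frac{(1-\lambda)\lambda^L}{4},\qquad r_i=\frac{\delta_0\,\Gamma^{-i}}{2\|A'^{-1}\|^L},\qquad T_0=L+mn.$$

*(1) Warm-up.* Let $\varphi_t=0$ for $t\le L$. If $\|\delta\|\le\delta_0$, induction gives

$$y_t=(0,\,-\lambda^t\psi+A'^t\delta)\qquad(t\le L).$$

Indeed, position 1 has margin at most $-A_{12}\lambda^L/2$. The other positions have margin at least $1-\lambda-2\delta_0\ge(1-\lambda)/2$.

*(2) A reference run.* Divide the remaining times into $n$ periods of length $m$. The first time of each period is distinguished. In period $i$ define

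$$z_t=\begin{cases}-Zr_i&\text{at the first step},\\ \;\;\,2r_{i-1}&\text{at steps }2,\dots,m-1,\\ -2r_{i-1}&\text{at step }m.\end{cases}$$

Start from $\bar y_L=(0,-\lambda^L\psi)$. Choose $\varphi_t$ so that $A\bar y_{t-1}+\varphi_tf_t$ has first entry $z_t$. Let $\bar y_t$ be this vector with its first entry replaced by $z_t^+=\max(z_t,0)$.

Both $|\varphi_t|$ and $\|\bar y_t\|$ are $O(\|\bar y_{t-1}\|+|z_t|)$, and $|z_t|=O(\lambda^L)$. So both are at most $2^{O(n)}\lambda^L$. Choose $L=\Theta(n)$ to make this at most $1/4$.

Now let $\|\delta\|\le\delta_0$ and $D_t=y_t-\bar y_t$. As long as positions $2,\dots,k$ are red,

$$D_t(1)=\big(z_t+(AD_{t-1})(1)\big)^+-z_t^+,\qquad D_t(j)=(AD_{t-1})(j)\quad(j\ge2).\tag{4}$$

Under (4) the norm $\|D_t\|$ does not increase, and $\|D_L\|\le\delta_0$. By induction, positions $2,\dots,k$ have margin at least $3/4-2\delta_0\ge1/4$, and (4) holds throughout. This proves the first claim.

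*(3) Two choices in each period.* Suppose period $i$ starts with $D=(0,\xi)$ and $\|\xi\|\le r_{i-1}$. Position 1 is then red at steps $2,\dots,m-1$ and green at step $m$, with margins of absolute value at least $r_{i-1}$. Its margin at the first step is $\mu=a^{\top}\xi-Zr_i$. By (4), the period ends with

$$D=(0,\;M\xi+b\mu^+).$$

Take any target $\xi^*$ with $\|\xi^*\|\le r_i$, and put $s=a^{\top}M^{-1}\xi^*-Zr_i$. Then $-2Zr_i\le s\le-r_i$. The equation $\mu+\kappa\mu^+=s$ has two solutions,

$$\mu=s<0\qquad\text{and}\qquad\mu=\frac{s}{1+\kappa}>0.$$

For either one, $\xi=M^{-1}(\xi^*-b\mu^+)$ satisfies $a^{\top}\xi-Zr_i=\mu$. If $\Gamma$ is large enough, then $\|\xi\|\le\Gamma r_i=r_{i-1}$ and $|\mu|\ge r_i/\Gamma$. So every target can be reached with either color at the distinguished time.

Begin with the target $0$ at the end of period $n$ and work backward, choosing the prescribed colors. This gives $\xi_0$ with $\|\xi_0\|\le r_0$. The vector $\delta=A'^{-L}\xi_0$ has norm at most $\delta_0/2$ and gives $D_L=(0,\xi_0)$. All the margins above have absolute value at least $2^{-O(n)}$. ∎

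Next we fill the lattice with blocks. Translate the block by the vectors of $\ell\mathbb Z^d$, where $\ell$ is an even constant so large that no move joins two copies. Keep the $\Theta(T^d)$ copies inside $[-T/2,T/2]^d$, and call all other sites ***walls***. Apply Lemma 2.4 with $n=\Theta(T)$. A ***gate*** is a block cell in position 1 with $1\le t\le T_0$. From now on, $\delta$ lists one vector of $\mathbb R^{k-1}$ for each block, and $\mathcal D$ is the cube $\|\delta\|\le\delta_0$.

**Lemma 2.5.** *Assume (M1)–(M3). There are a term structure and payoffs $g^\delta$, affine in $\delta\in\mathcal D$, such that:*

1. *For every $\delta\in\mathcal D$, all block cells in positions $2,\dots,k$ at times $1,\dots,T_0$ are red, and so are all cells after time $T_0$.*
2. *There is a set $X\subseteq\frac12\mathcal D$ of $2^{\Omega(T^{d+1})}$ points, any two of which give opposite colors to some gate. At each point of $X$, every cell with $t\ge1$ has margin of absolute value at least $2^{-O(T)}$.*

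*Proof.* Let $B$ be a large constant. Let $W(x)$ be $B$ times the expected number of visits to walls made by the $Q$-walk from $x$ before it leaves $[-T,T]^d$. Repeating one move $2T+1$ times leaves the box, so $\|W\|\le2^{O(T)}$. Inside the box, $W-QW=B\cdot\mathbf 1_{\rm wall}$.

Let $\hat\gamma$ be zero on walls and equal to $\omega y_0$ on each block, with $y_0$ as in (3). Take $\gamma=W+\hat\gamma$ in (2). On cells, $\hat u_t=u_t-W$ satisfies

$$\hat u_t=\max(\hat\gamma,\;Q\hat u_{t-1}+\varphi_t-B\cdot\mathbf 1_{\rm wall}).$$

Up to time $T_0$, use the forcing of Lemma 2.4. By induction, wall cells have value zero and margin at most $-1$, while $\hat u_t/\omega$ follows (3) in every block. The blocks therefore make their $n$ color choices independently, and this defines $X$.

After time $T_0$, let $\varphi_t=B+1+2\max_{\mathcal D}\|\hat\gamma\|$. Since $\hat u\ge\hat\gamma$, every margin is then at least 1.

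Finally, apply Lemma 2.1 with $K=2^{O(T)}$ and a sufficiently small $\tau=2^{-O(T)}$. The resulting term structure does not depend on $\delta$, and $\varepsilon h^{x_1}$ lies between $2^{-O(T)}$ and $2^{O(T)}$ on cells. ∎

Let $F(\delta)$ be the price of $g^\delta$. We must show that different colorings give different formulas for $F$. For fixed $\delta,\delta'\in\mathcal D$ and a function $f$ on $\mathcal D$, write

$$\Delta[f]=f(\delta)+f(\delta')-2f\big(\tfrac{\delta+\delta'}2\big).$$

**Lemma 2.6.** *Every gate $(t,x)$ satisfies $\Delta[F]\ge2^{-O(T)}\Delta[v_t(x)]$. Near the points of $X$, $F$ coincides with pairwise distinct affine functions.*

*Proof.* By (1), all values and margins are convex in $\delta$, so $\Delta[v_s]\ge0$ everywhere. At a cell that is red throughout $\mathcal D$, we have $\Delta[v_s]=P_s\Delta[v_{s-1}]$. A path of such cells joins each gate to $(T,0)$: move to position 2, stay in that position until time $T_0$, and then follow any path of cells. Every weight on the path is at least $c$, which proves the first claim.

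No cell is tied at a point of $X$, so $F$ is affine near it. Take distinct $\delta,\delta'\in X$ and a gate whose margin $\mu$ satisfies $\mu(\delta)>0>\mu(\delta')$, exchanging the two points if necessary. At this gate $v=g+\mu^+$. Convexity of $\mu$ gives

$$\Delta[v]\ge\min\{\mu(\delta),-\mu(\delta')\}>0.$$

Hence $\Delta[F]>0$. If $F$ agreed with one affine function near both points, convexity would place $F$ above that function at the midpoint. This would give $\Delta[F]\le0$. ∎

### 2.3 Lower Bound for American Option Pricing under BSM

The following counting argument is standard.

**Lemma 2.7.** *Suppose $F$ coincides with $H$ distinct affine functions on $H$ balls. A deterministic algorithm that computes $F$ exactly has at least $H$ sequences of comparison outcomes. A randomized algorithm that is exact with probability at least $1/2$ on each input makes at least $\log_3(H/2)$ comparisons in the worst case.*

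*Proof.* Fix the random choices. Each sequence of outcomes determines a rational function as the output. A rational function that agrees with an affine function on a set of positive measure is identical to it. So each sequence is correct on a set of positive measure in at most one ball. An algorithm with at most $q$ comparisons thus succeeds with probability at most $3^q/H$ on a uniform point of a uniformly chosen ball. Now average over the random choices. ∎

**Theorem 2.8.** *Fix $R>0$ and $0<V_-<V_+<\bar V$ with $V_+^2/\bar V^2>1/2$. For every large $T$ there is a volatility term structure in $[V_-,V_+]$ for which pricing positive, decreasing, convex payoffs in the explicit BSM scheme has the following costs.*

- **(a)** *An algorithm that is exact with probability at least $1/2$ on each input makes $\Omega(T^2)$ comparisons in the worst case.*
- **(b)** *For some constant $C$, a deterministic algorithm with additive error at most $2^{-CT}$ performs $\Omega(T^2)$ work.*
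- **(c)** *A deterministic exact algorithm on $p\le2^{\sqrt T}$ processors takes $\Omega(T^2/p+\sqrt T)$ rounds.*

*Proof.* We use only (M1)–(M3), and prove the bounds with $T^{d+1}$ in place of $T^2$. For $d=1$, the payoffs $g^\delta$ have the stated shape by Lemma 2.1.

(a) This follows from Lemmas 2.5–2.7.

(b) Let $\mathbf 1$ be the all-ones vector. The margins are $2^{O(T)}$-Lipschitz in $\delta$. Hence there is $s=2^{-O(T)}$ with $s\le\delta_0/4$ such that moving a point of $X$ by $\pm s\mathbf 1$ changes the color of no cell. For $\delta\in\frac34\mathcal D$ define

$$S(\delta)=F(\delta+s\mathbf 1)+F(\delta-s\mathbf 1)-2F(\delta).$$

Then $S=0$ on $X$.

Suppose a gate is tied at $\delta$. Adding $s\mathbf 1$ raises the payoffs in positions $2,\dots,k$ by at least $2^{-O(T)}$ and changes no other payoff. The increase travels through the red cells in position 2 and raises the gate's value by at least $2^{-O(T)}$. Subtracting $s\mathbf 1$ cannot lower the gate's value, because it already equals the payoff. By Lemma 2.6, $S(\delta)\ge2^{-C_1T}$ for some constant $C_1$.

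Let an algorithm have error at most $\epsilon<2^{-C_1T}/8$, and let $\tilde S$ be $S$ computed from its outputs. The set

$$Y=\{\delta\in\tfrac34\mathcal D:\tilde S(\delta)\le4\epsilon\}$$

contains $X$ and contains no point with a tied gate. The colors of the gates are therefore constant on each connected component of $Y$. So $Y$ has at least $|X|$ components.

Membership in $Y$ can be decided by three runs of the algorithm and $O(T^d)$ further operations. By Ben-Or's theorem [6], deciding membership in a subset of $\mathbb R^\nu$ with $H$ components takes $\Omega(\log H)-O(\nu)$ operations. Here $\nu=O(T^d)$ and $\log H=\Omega(T^{d+1})$.

(c) The first term follows from (a). For the second, fix the parameters of all blocks but one, as at a point of $X$. The proof of Lemma 2.6 gives $2^{\Omega(T)}$ distinct affine pieces in the remaining $k-1$ variables.

In an algorithm with $r$ rounds, every comparison tests the sign of a polynomial of degree $2^{O(r)}$ in these variables. In a constant number of variables, $p$ polynomials of degree at most $D\ge2$ have $(pD)^{O(1)}$ sign patterns [11]. So there are at most $(p2^r)^{O(r)}$ sequences of outcomes. Lemma 2.7 gives $r(r+\log p)=\Omega(T)$, and hence $r=\Omega(\sqrt T)$. ∎

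## 3 Multi-Asset American Options under the Binomial Model

The lattice of Boyle, Evnine and Gibbs [12] has moves $\mathcal E=\{-1,1\}^d$. Fix volatilities $V_i>0$ and correlations $\rho_{ij}$, and let the interest rate $R$ range over a band $[R_-,R_+]$ with $0<R_-<R_+$. The weights are

$$p_R(e)=\frac{\exp(-R\Delta t)}{2^d}\Big(\chi(e)+\sqrt{\Delta t}\sum_ie_i\frac{R-V_i^2/2}{V_i}\Big),\qquad\chi(e)=1+\sum_{i<j}e_ie_j\rho_{ij}.$$

We assume $\chi>0$, so that the weights are positive for large $T$. For $d=2$ this means $|\rho_{12}|<1$.

**Theorem 3.1.** *Fix $d\ge2$, and suppose that the correlations are rational, are not all zero, and satisfy $\chi>0$. For every large $T$ there is a term structure of rates in $[R_-,R_+]$ for which parts (a)–(c) of Theorem 2.8 hold for positive payoffs, with $T^{d+1}$ in place of $T^2$.*

*Proof.* We verify (M1)–(M3). Property (M1) is immediate. For (M2), summing over $e_2,\dots,e_d$ gives

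$$\Lambda(R)=\exp(-R\Delta t)\Big(\frac{h+h^{-1}}2-\sqrt{\Delta t}\,\frac{R-V_1^2/2}{V_1}\cdot\frac{h^{-1}-h}2\Big).$$

The second factor decreases in $R$, so $\Lambda'\le-\Lambda/T$.

For (M3), note that $\chi$ is even and nonconstant. Choose moves $e,e'$ with $\beta=\chi(e')/\chi(e)<1$. Then $e'\ne\pm e$, and Lemma 2.3 applies to $\beta$. Use the ladder-shaped block

$$\{ie+je':1\le i\le k,\ j\in\{0,1\}\}.$$

Give the site $ie+je'$ position $i$ and scale

$$\omega=\Big(\frac{Q(-e)}{Q(e)}\Big)^{i/2}\Big(\frac{Q(-e')}{Q(e')}\Big)^{j/2}.$$

For $t\le T/2$, this site forms a cell with $t$ exactly when $i+j\equiv T-t\pmod2$. So there is one cell in each position.

The vectors $e$ and $e'$ agree in some coordinate and differ in another. Hence their only integer combinations that are moves are $\pm e$ and $\pm e'$. It follows that $A$ is tridiagonal, with $\sqrt{Q(e')Q(-e')}$ on the diagonal and $\sqrt{Q(e)Q(-e)}$ beside it. Its row sums are at most 1, and it tends to $2^{-d}\chi(e)J_{k,\beta}$. ∎

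## 4 One-Asset American Options under the Binomial Model

### 4.1 The Model

In the binomial model [13], fix $V>0$, put $U=e^{V\sqrt{\Delta t}}$, and let $R$ range over a band of positive rates. The weights are

$$p_R(1)=\frac{1-e^{-R\Delta t}/U}{U-1/U},\qquad p_R(-1)=\frac{e^{-R\Delta t}U-1}{U-1/U}.$$

They satisfy (M1). The function $\Lambda$ is affine in the discount factor $e^{-R\Delta t}$, with slope $(U/h-h/U)/(U-1/U)\ge1$. So (M2) holds too. This section does not use (M3), and it applies equally to the BSM scheme at any mesh ratio.

The ***Orthogonal Vectors*** problem (OV) gives two lists of $n$ vectors in $\{0,1\}^D$. It asks whether some vector $a$ of the first list is orthogonal to some vector $b$ of the second. It is conjectured to have no $O(n^{2-\epsilon}\mathrm{poly}(D))$-time algorithm for any $\epsilon>0$. The conjecture follows from the Strong Exponential Time Hypothesis [14]. Both hypotheses are usually stated for word machines, whereas we need them for unit-cost real arithmetic.

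### 4.2 Encoding Vectors in the Red-Green Coloring

We store the first list in the payoff and the second in the term structure. In (2), put $\theta_t=-\sum_{s\le t}\varphi_s$ and $w_t=u_t+\theta_t$. Then

$$w_t=\max(\gamma+\theta_t,\;Qw_{t-1}),$$

and the margins are unchanged.

Let $q>0$ be a constant lower bound on $Q(\pm1)$. Pad the vectors with zeros so that $D$ exceeds a large constant, and set

$$m=D+1,\quad\ell=4m+3,\quad\zeta=\frac q{10},\quad\delta=\frac\zeta4\Big(\frac{q^{2m}}2\Big)^m,\quad\tau=\frac{\delta q^{2m}}4.$$

Let $p_j$ be the probability that the $Q$-walk is back at its start after $2j$ steps. For $j\ge1$ we have $q^{2j}\le p_j\le1-q$.

**The payoff.** ***Register*** $i$ consists of the sites within distance $2m$ of its ***center*** $i\ell$. The two sites between consecutive registers form a ***channel***. Number the first list from $0$ to $n-1$. Register $i$ holds vector number $\lfloor i/2\rfloor\bmod n$.

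Set $\gamma=1$ at centers and $\gamma=-1$ on channels. In a register with center $x$ and vector $a$, choose $\gamma(x+2),\dots,\gamma(x+2m)$ so that

$$(Q^{2j}\gamma)(x)=p_j-\delta a_j\qquad(1\le j\le m),\tag{5}$$

where $a_m=0$. Set $\gamma=0$ at all other sites. System (5) is triangular, with diagonal entries at least $q^{2m}$ and row sums at most 1. The chosen values therefore have absolute value at most $\delta(2q^{-2m})^m=\zeta/4$.

**The term structure.** We measure $\theta$ and $w$ from a ***base*** level, initially 0. An ***idle*** step has $\theta=-3$. Begin with $\ell^3$ idle steps. Then perform one ***pass*** for each vector $b$ of the second list:

1. *Reset.* Raise the base by $2\zeta$ and take one step with $\theta=0$.
2. *Compare.* Take $2m$ steps, of which the odd ones are idle. Step $2j$ has $\theta=p_j-1+\delta(b_j-\frac32)$ for $j\le D$. Step $2m$, the ***test***, has $\theta=p_m-1+\tau$.
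3. *Wait.* Take $\ell^3$ idle steps.

Finish with $2n\ell$ idle steps. In total, $T=O(nD^3)$ and $|\varphi_t|\le4$.

We call this the ***original run***. The ***swapped run*** exchanges $\varphi_t$ and $\varphi_{t+1}$ at every test time $t$. Each test lies between two idle steps, so the swap changes $\theta$ only at tests, where it makes $\theta<-3$.

**Lemma 4.1.** *In both runs, channel sites are always red, and all sites are red at idle steps. At a test, all sites are red in the swapped run. In the original run, the centers whose vector is orthogonal to the vector of the pass are green at the test, and all other sites are red. All these margins have absolute value at least $\tau$.*

*Proof.* On $\mathbb Z/\ell\mathbb Z$, the nontrivial eigenvalues of $Q$ have squared modulus at most $1-2q^2(1-\cos(4\pi j/\ell))$, for $0<j<\ell$. Since $\ell$ is odd, this is $1-\Omega(\ell^{-2})$. After $s\ge\ell^3$ steps, each residue class therefore has probability at most $2/\ell$. Thus, if $|f|\le1$ on centers and channels and $|f|\le\zeta/4$ elsewhere, then

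$$\|Q^sf\|\le\zeta/4+6/\ell\le\zeta/2.\tag{6}$$

We show by induction that $\|w\|\le\zeta$ before each reset. During the initial idle steps $w\ge-1$, so all sites are red, and (6) gives the claim for the first reset.

At a reset, $Qw$ lies in $[-3\zeta,-\zeta]$ relative to the new base. The resulting values $w^{(0)}$ equal $\gamma$ on registers, and the channels are red. From then until the next reset, or until the end, $w\ge-3\zeta$. Hence all sites are red when $\theta\le-3$.

At the other comparison steps $\theta\le-q+\tau$, so every site except the centers has margin at least $6\zeta$. By (5), each such step raises a center above $Qw$ by at most $\delta$. So $s$ steps after the reset,

$$Q^sw^{(0)}\le w\le Q^sw^{(0)}+m\delta.$$

Since $m\delta\le\zeta/4$, inequality (6) completes the induction.

Up to the test, a center depends only on its own register. If it has been red since the reset, its margin at step $2j\le2D$ is $\delta(\frac32-a_j-b_j)$. If $a$ is orthogonal to $b$, it stays red, and its test margin in the original run is $-\tau$. Otherwise it gains $\delta/2$ at the first $j$ with $a_j=b_j=1$. Its test margin is then at least $\delta p_{m-j}/2-\tau\ge\tau$. ∎

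### 4.3 Reduction from Orthogonal Vectors

**Theorem 4.2.** *Consider the one-asset binomial model with time-dependent rate, or the BSM scheme with time-dependent volatility at any mesh ratio in $(0,1)$. Let the term structure be given by discount factors or variances, respectively. An OV instance reduces to comparing the exact prices of one positive, decreasing, convex payoff under two term structures with $T=O(nD^3)$ steps. The reduction uses $O(T)$ arithmetic operations and $O(1)$ exponentials and square roots.*

*Hence, for $0<\epsilon<1$, pricing in $O(T^{2-\epsilon})$ work would solve OV in $O(n^{2-\epsilon}D^6)$ such operations.*

*Proof.* Apply Lemma 2.1 with $K=4$ to both runs, and call the resulting values $v$ and $v^{\rm sw}$. The colors in Lemma 4.1 carry over. The two term structures differ by exchanging steps $t$ and $t+1$ at every test time $t$. Since $\Lambda$ is affine in the given parameter, all inputs can be computed within the stated cost.

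Translation-invariant stencils commute. In the swapped run all sites are red at times $t$ and $t+1$. So, writing $P_t$ for the stencils of the original run,

$$v^{\rm sw}_{t+1}=P_{t+1}P_tv^{\rm sw}_{t-1},\qquad v_{t+1}=P_{t+1}\max(g,P_tv_{t-1}).\tag{7}$$

By induction, $v\ge v^{\rm sw}$ at all times other than tests. If there is no orthogonal pair, every site is red at every test, and the two prices are equal.

Suppose there is an orthogonal pair. Two consecutive centers are then green at some test time $t$. Since $\ell$ is odd, one of them is a site $x\in[0,2n\ell)$ with $x+t\equiv T\pmod2$. By (7), $v_{t+1}(x+1)>v^{\rm sw}_{t+1}(x+1)$.

Strict inequality propagates along any path that is red in the swapped run, crossing later tests by (7). Such a path walks to the next channel during the wait and alternates between the channel's two sites. It then walks to the origin during the final idle steps, arriving at time $T$ by parity. Hence $v_T(0)>v^{\rm sw}_T(0)$. ∎

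## 5 One-Asset American Options with Time-Independent Parameters

We now let every step use the same tridiagonal operator $P$, with nonnegative diagonal and positive off-diagonal entries. The entries may depend on the site, as in a local volatility model. The payoff is arbitrary, so there may be $\Theta(T)$ red-green dividers.

Since $v_1\ge g=v_0$, induction shows that values and margins are nondecreasing in $t$. A site that becomes red therefore stays red.

**Lemma 5.1.** *Let $A$ be an $s\times s$ tridiagonal matrix with nonzero off-diagonal entries. For a vector $y$ and $j\ge0$, the vector $(I+A+\dots+A^j)y$ can be computed in $O(s\log^2(s+j+1))$ work.*

*Proof.* The columns of $A$ define a three-term recurrence for polynomials $F_i$ of degree $i$ such that $F_i(A)e_1=e_{i+1}$ for $i<s$ and $F_s(A)e_1=0$. Here the $e_i$ are the unit vectors. For a three-term recurrence whose two outer coefficients are nonzero, conversion in degree at most $s$ between this basis and the monomial basis takes $O(s\log^2(s+1))$ operations in either direction [15].

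Convert $y$ to a polynomial $f$ with $y=f(A)e_1$. Compute $1+z+\dots+z^j$ modulo $F_s$ by repeated doubling. Multiply by $f$ modulo $F_s$, and convert back. ∎

**Partitioning the Grid into Tiles.** Let $\ell$ be a power of two and let $t$ be a multiple of $\ell$. A ***tile*** of size $\ell$ asks for $v_{t+\ell}$ on $[i\ell,(i+1)\ell)$, given $v_t$ on the ***window*** $[(i-1)\ell,(i+2)\ell)$.

**Solving a Tile.** Tiles of size 1 are solved directly. Otherwise, let $\mathcal R$ be the set of interior sites of the window that are red at time $t+1$. Define $y_0=v_t$ on the window, and

$$y_{j+1}=Py_j\ \text{ on }\mathcal R,\qquad y_{j+1}=y_j\ \text{ elsewhere}.$$

On each maximal interval of $\mathcal R$,

$$y_{\ell-1}-y_0=(I+A+\dots+A^{\ell-2})(y_1-y_0),$$

where $A$ is the restriction of $P$ to that interval. Lemma 5.1 thus gives $y_{\ell-1}$ and $y_\ell$ in $O(\ell\log^2\ell)$ work.

The tile ***succeeds*** if $Py_{\ell-1}\le g$ at every interior site outside $\mathcal R$. In that case we return $y_\ell$ on the middle third of the window. Otherwise the tile ***fails***, and we solve six tiles of size $\ell/2$: four for the first half of the time interval and two for the second. Results are stored, so no tile is solved twice.

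**Theorem 5.2.** *For every payoff and every time-independent operator $P$ as above, the exact price can be computed in $O(T^{3/2}\log^2T)$ work.*

*Proof.* Since $y_1\ge y_0$, the sequence $y_j$ is nondecreasing. By induction, $y_j\le v_{t+j}$. On $\mathcal R$ we have $Py_j\ge Py_0>g$. At the other interior sites, $y_j=g$.

If the tile succeeds, $y$ therefore satisfies (1) at all interior sites for $\ell$ steps. The fixed values at the two ends of the window cannot corrupt the middle third within that time. So the returned values are exact.

If the tile fails, some site of its window is not red at time $t+1$ but is red at time $t+\ell$. Each site turns red at most once, and it lies in three windows of a given size and starting time. Only $O(T)$ sites are involved, once we extend the data arbitrarily beyond $[-T,T]$. Hence $O(T)$ tiles of each size fail.

Start with $O(T)$ tiles of size $\ell_0=\Theta(\sqrt T)$, and perform the last $T\bmod\ell_0$ steps by the nested loop. Each failure creates at most six tiles, so $O(T)$ tiles of each size are solved. Summing $O(T\ell\log^2T)$ over the powers of two $\ell\le\ell_0$ gives the bound. ∎

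## 6 A Fixed Nonlinear Stencil

In a general stencil computation, the initial grid need not equal the obstacle. Folding can then occur without any dependence on time.

Consider seven variables, updated simultaneously by

$$\begin{aligned}&b_1\leftarrow a_1,\quad b_2\leftarrow a_2,\quad b_3\leftarrow a_3,\quad s\leftarrow(a_1+a_3)^+,\\&a_1\leftarrow b_2+2s,\quad a_2\leftarrow b_1+b_2,\quad a_3\leftarrow b_3/9.\end{aligned}\tag{8}$$

Place them at the sites $0,1,4,10,18,23,25$, and repeat this pattern with period 51. Call all other sites walls. Whenever the variable at $x$ reads the variable at $x'$ with coefficient $w$ in (8), give the stencil $P$ weight $w/11$ at offset $x'-x$.

The nonzero differences of the seven sites are distinct modulo 51. Apart from walls, each variable therefore reads exactly the variables shown in (8). The total weight of $P$ is less than 1, so $W-PW=2\cdot\mathbf 1_{\rm wall}$ has a rational solution $W$ of period 51. Define the obstacle by $g=W$ on walls and $s$-sites, and by $g=W-2$ elsewhere.

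**Theorem 6.1.** *For this stencil and obstacle, let $v_t=\max(g,Pv_{t-1})$ on a periodic grid whose size $N$ is a multiple of 51. Computing $v_T$ exactly from an arbitrary $v_0$ requires $\Omega(NT)$ comparisons, even with success probability $1/2$.*

*Proof.* Suppose $v_0-W$ vanishes on walls and has norm at most 1. Both properties persist. Walls are always green, and the $a$-sites and $b$-sites are always red. Hence $11^t(v_t-W)$ follows (8) independently in each of the $N/51$ copies.

Start with $b_1=b_2=b_3=s=0$ and $a_3=-1/4$, and treat $(a_1,a_2)\in[-1,1]^2$ in each copy as the input. Two steps of (8) map

$$(a_1,a_2,-f)\longmapsto\big(a_2+2(a_1-f)^+,\;a_1+a_2,\;-f/9\big).$$

A target $(y_1,y_2,-f/9)$ with $|y_1|,|y_2|\le f/3$ has the two preimages

$$a_1=f\pm(y_1-y_2+f),\qquad a_2=y_2-a_1.$$

They give the $s$-site opposite colors, and both satisfy $|a_1|,|a_2|\le3f$. This is the bound required of a target two steps earlier, where $f$ is nine times larger. Working backward from $y_1=y_2=0$ gives $2^{\lfloor T/2\rfloor}$ color sequences in each copy.

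Let $F$ be the sum of the entries of $v_T$. It is convex and piecewise affine in the inputs. Each of the $2^{\lfloor T/2\rfloor N/51}$ combinations of colors holds on an open set, and hence on a ball where $F$ is affine. Every $s$-site reaches the output along the always-red path $a_1,b_1,a_2,b_2,a_2,b_2,\dots$. By the argument of Lemma 2.6, these affine functions are distinct. Lemma 2.7 completes the proof. ∎

## 7 Conclusion and Future Work

For general payoffs, the nested loop is an asymptotically optimal exact algorithm for the time-dependent models of Theorems 2.8 and 3.1. For one asset with time-independent three-point weights, it can always be beaten by a polynomial factor.

Three questions remain. First, our bound for the one-asset binomial model and for mesh ratios at most $1/2$ is conditional. In the latter range $J_{k,\beta}$ is positive definite and does not fold, so an unconditional proof needs another construction. Second, we do not know whether the exponent $3/2$ in Theorem 5.2 can be lowered. Third, a gap remains between the $\Omega(\sqrt T)$ bound on rounds and the $O(T)$ rounds of the parallel loop.
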